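# Combining Linear Rules and Transitivity: The Finite Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Entailment of atomic queries under linear existential rules and transitivity is known to be decidable, and ExpTime-complete. We ask whether it remains decidable when only finite models are considered. First, we show that it does not. The problem is co-r.e.-complete, already for a fixed fact, a fixed atomic query, predicates of arity at most three, and rule sets in which all linear rules but one are inclusion dependencies. When all linear rules are inclusion dependencies, the same holds for a fixed query with two atoms. In both results, the number of transitive predicates depends on the input. Second, we prove that if no linear rule repeats a variable in its body, then finite entailment of atomic queries reduces to ordinary entailment under the linear rules alone. Third, we show that this case is PSpace-complete in combined complexity and NL-complete in data complexity.

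## 1 Introduction

In ontology-based data access, a query is posed to a knowledge base (KB) made of facts and an ontology, often written with *existential rules*. The basic task is to decide whether a Boolean conjunctive query (CQ) holds in all models of the KB. When the KB describes a database, or another domain known to be finite, the appropriate notion is *finite entailment*, where only finite models count. For inclusion dependencies the two notions coincide [Rosati, 2011], as they do for linear and guarded rules [Bárány et al., 2014].

These classes cannot state that a relation is transitive, and adding transitivity is delicate. It makes entailment undecidable for guarded rules [Gottlob et al., 2013] and for disjunctive inclusion dependencies [Amarilli et al., 2018]. Linear rules behave better. Baget et al. [2015] proved that entailment under linear and transitivity rules is ExpTime-complete for atomic CQs. They obtained decidability for all CQs under a safety condition on the rules. Without that condition, Feier et al. [2026] recently gave an Ackermann lower bound for general CQs.

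These results on linear rules and transitivity concern arbitrary models. They do not transfer to finite ones, because an infinite walk along a transitive relation creates a loop in a finite model. In several related settings, finite reasoning is nevertheless decidable. Examples are some expressive description logics with transitive roles [Gogacz et al., 2018], the unary negation fragment with transitivity [Danielski and Kieroński, 2019], and the guarded fragment with transitive guards [Kieroński and Rudolph, 2021]. None of them covers linear rules of arity three with transitivity. To our knowledge, finite entailment for this class has not been studied.

In this paper, we ask whether the theorem of Baget et al. on atomic queries survives over finite models. We make three contributions. First, we show that it does not: finite entailment of atomic CQs is undecidable, and a single linear rule that is not an inclusion dependency suffices. That rule can be dropped if the query has two atoms (Theorem 1). Second, we consider *simple* linear rules, whose bodies have no repeated variable. For these rules and atomic CQs, the effect of transitivity and finiteness is captured by adding facts to the data (Theorem 2). Third, we determine the complexity of this case (Theorem 3). For finite entailment with transitivity rules, the picture is as follows.

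| Linear rules allowed | Atomic CQs | CQs with two atoms |
|---|---|---|
| inclusion dependencies, or simple rules | PSpace-complete | undecidable |
| all | undecidable | undecidable |

The undecidability proof uses two ideas found in earlier work. One is the undecidability of boundedness for lossy counter machines [Dufourd et al., 1998; Mayr, 2003]. The other, due to Feier et al. [2026], is that query rewriting with transitivity can simulate lossy counters, whose values are read from blocks of equal atoms. The new steps are to turn boundedness into the existence of a finite model, and to detect it with a single query atom.

## 2 Preliminaries

A *term* is a variable or a constant. A *fact base* is a finite set of atoms without variables. A *CQ* is an existentially closed conjunction of atoms, and it is *atomic* if it has one atom. We write rules without quantifiers: variables occurring only in the head are existential, and the others are universal.

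A *linear* rule has one body atom, one head atom and no constant. It is *simple* if no variable occurs twice in its body. It is an *inclusion dependency* (ID) if, in addition, no variable occurs twice in its head. A *transitivity rule* has the form $p(x,y)\wedge p(y,z)\to p(x,z)$, and $p$ is then called *transitive*. A *linear+trans* KB $(\mathcal F,\mathcal R)$ consists of a fact base $\mathcal F$ and a finite set $\mathcal R=\mathcal R_L\cup\mathcal R_T$ of linear rules and transitivity rules. The KB is *simple* if all rules of $\mathcal R_L$ are simple.

We write $\mathcal F,\mathcal R\models Q$ if $Q$ holds in all models of the KB, and $\mathcal F,\mathcal R\models_{\rm fin}Q$ if it holds in all finite models. Finite countermodels can be enumerated, so finite entailment is co-r.e.

A *$p$-walk* of length $n\ge1$ is a sequence of atoms $p(e_0,e_1),\dots,p(e_{n-1},e_n)$, where elements may repeat. An atom $p(e,e)$ is a *$p$-loop* at $e$.

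**Example 1.** Take the fact $p(c,d)$, the rule $p(x,y)\to p(y,z)$, and let $p$ be transitive. Every finite model has a $p$-loop, whereas the model $(\mathbb N,<)$ has none.

## 3 Linear Rules and Transitivity over Finite Models

We fix the following fact base and queries:
$$\mathcal F_0=\{s(c,d)\},\qquad Q_1=\exists x\;q(x,x),\qquad Q_2=\exists z\;\big(q(c,z)\wedge p(z,z)\big).$$

**Theorem 1.** *The following problems are co-r.e.-complete, hence undecidable, even when all predicates have arity at most three.*

1. *Given a set $\mathcal R$ consisting of IDs, transitivity rules and the rule $p(x,x)\to s(x,y)$, decide whether $\mathcal F_0,\mathcal R\models_{\rm fin}Q_1$.*
2. *Given a set $\mathcal R$ of IDs and transitivity rules, decide whether $\mathcal F_0,\mathcal R\models_{\rm fin}Q_2$.*

The next example shows why a repeated body variable matters: one forced loop can force another.

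**Example 2.** Take the fact $p(c,c)$, transitive predicates $p$ and $q$, and the rules
$$p(x,x)\to r(x,y),\qquad r(x,y)\to q(x,y)\wedge p(y,z)\wedge r(x,z).$$
Forward chaining only produces $q$-walks of length one. Now let $x$ be an element with a $p$-loop in a finite model. There is an infinite $p$-walk through $q$-successors of $x$, so one of them has a $p$-loop too. Repeating this gives an infinite $q$-walk, hence a $q$-loop.

In our reduction, the $p$-walk is only required to take its $n$th step if a lossy machine can count up to $n$. This condition is tested by rewriting a path query.

### 3.1 Rewriting Path Queries

A *duplicating system* consists of a finite alphabet $\Sigma$ and finitely many productions $w\leadsto\gamma$, with $w\in\Sigma^+$ and $\gamma\in\Sigma$. A step $u\leadsto v$ on words either replaces a factor $w$ by $\gamma$ according to a production, or replaces any letter $\gamma$ by $\gamma\gamma$. A *block* of a word is a maximal nonempty factor made of a single repeated letter. We write $\|u\|$ for the number of blocks of $u$.

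We reduce from the non-halting problem for deterministic two-counter machines started on zero counters, which is co-r.e.-complete [Minsky, 1967]. The following proposition is proved in the appendix.

**Proposition 1.** *From a two-counter machine $M$, one can compute a duplicating system with distinct letters $a,b,f,g,\#$, in which no production has right-hand side $b$, such that:*

1. *if $M$ does not halt, then $ab\leadsto^* a(\#g)^nfb$ for all $n\ge1$;*
2. *if $M$ halts, then the words reachable from $ab$ or from $b$ have a bounded number of blocks.*

### 3.2 The Rule Set

Fix $M$ and this system. We view each letter of $\Sigma$ as a binary predicate, and add binary predicates $p,q,s$. For a word $w=\gamma_1\cdots\gamma_m$, the notation $w(x,y)$ stands for $\gamma_1(x,z_1)\wedge\dots\wedge\gamma_m(z_{m-1},y)$, where the $z_i$ are fresh existential variables.

Let $\mathcal R_M$ consist of the transitivity rules for $p$, $q$ and all letters of $\Sigma$, together with the following rules. Their conjunctive heads will be decomposed later.

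- **(R1)** $\gamma(x,y)\to w(x,y)$, for each production $w\leadsto\gamma$.
- **(R2)** $s(x,y)\to u(x,y)$, for each $u$ in $W=\{\#g,\ a\#g,\ \#gfb,\ a\#gfb\}$.
- **(R3)** $a(x,y)\to q(x,z)\wedge b(z,y)$.
- **(R4)** $b(x,y)\to q(x,z)\wedge p(y,z)\wedge p(z,y')\wedge s(y,y')$.

Let $\mathcal R_M^+$ be obtained by adding one more rule:

- **(R5)** $p(x,x)\to s(x,y)$.

**Proposition 2.** *If $M$ does not halt, then $\mathcal F_0,\mathcal R_M\models_{\rm fin}Q_2$ and $\mathcal F_0,\mathcal R_M^+\models_{\rm fin}Q_1$.*

*Proof.* Consider a finite model of $\mathcal R_M$. If $u\leadsto v$, then $v(x,y)$ implies $u(x,y)$, by (R1) for a production and by transitivity for a duplication. We claim:

($\ast$) for every element $x$ with an $s$-successor, there is $z$ such that $q(x,z)$ and $p(z,z)$.

Suppose that there is an $s$-walk of length $n\ge1$ from $x$ to an element $y_n$. By (R2), we have $\big(a(\#g)^nfb\big)(x,y_n)$, hence $(ab)(x,y_n)$ by Proposition 1. By (R3) and the transitivity of $b$, some $x'$ satisfies $q(x,x')$ and $b(x',y_n)$. By (R4) and the transitivity of $q$, there are $z_n$ and $y_{n+1}$ with
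$$q(x,z_n),\quad p(y_n,z_n),\quad p(z_n,y_{n+1}),\quad s(y_n,y_{n+1}).$$
The $s$-walk now has length $n+1$, so the construction continues forever. As the model is finite, $z_m=z_n$ for some $m<n$. Transitivity gives $p(z_n,z_n)$, which proves ($\ast$).

If the model satisfies $\mathcal F_0$, applying ($\ast$) to $c$ gives $Q_2$. If it also satisfies (R5), the element $z$ given by ($\ast$) again has an $s$-successor. Iterating yields an infinite $q$-walk, hence a $q$-loop. ∎

### 3.3 The Finite Countermodel

**Proposition 3.** *If $M$ halts, then $(\mathcal F_0,\mathcal R_M^+)$ has a finite model in which $Q_1$ and $Q_2$ are both false.*

*Proof.* Let $L$ be the set of words reachable from $ab$ or from $b$. By Proposition 1, only finitely many sequences $\gamma_1,\dots,\gamma_m$ occur as the sequence of block letters of a word of $L$. For each such sequence, the set of positive vectors $(n_1,\dots,n_m)$ with $\gamma_1^{n_1}\cdots\gamma_m^{n_m}\in L$ is upward closed, because letters can be duplicated. By Dickson's lemma, it has finitely many minimal elements. Hence $L$ is regular, and it has finitely many quotients $u^{-1}L=\{v\mid uv\in L\}$.

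Let $\mathcal D$ be the finite set of all unions of these quotients, including $\emptyset$. It is closed under unions and quotients, and each of its members is closed under $\leadsto$. For $K\in\mathcal D$, put
$$\mathit{next}(K)=\bigcup_{u\in W}u^{-1}K,\qquad
\mathit{rank}(K)=\begin{cases}0&\text{if }K=\emptyset,\\ 1+\max_{v\in K}\|v\|&\text{otherwise.}\end{cases}$$
Every $u\in W$ has at least two blocks, so $\|uv\|>\|v\|$ for all $v$. Thus
$$\mathit{rank}(\mathit{next}(K))<\mathit{rank}(K)\quad\text{whenever }K\neq\emptyset.\tag{1}$$

*The structure.* The domain consists of $\mathcal D$, three further elements $c,m_0,m_1$, and an element $z_K$ for each nonempty $K\in\mathcal D$. The constant $c$ denotes $c$, and $d$ denotes $\mathit{next}(L)$. Put $\lambda(c)=L$, and $\lambda(K)=K$ for $K\in\mathcal D$. The following atoms hold, and no others.

- For $\gamma\in\Sigma$, $x\in\mathcal D\cup\{c\}$ and $K\in\mathcal D$: the atom $\gamma(x,K)$, if $\gamma^{-1}\lambda(x)\subseteq K$.
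- For $K\in\mathcal D$: the atom $b(m_0,K)$, and also $b(m_1,K)$ if $b\in K$.
- For $x\in\mathcal D\cup\{c\}$: the atom $s(x,\mathit{next}(\lambda(x)))$.
- The atom $q(x,y)$, if $x$ lies in a strictly earlier class than $y$ in the list
$$\mathcal D,\quad\{m_0\},\quad\{c\},\quad\{m_1\},\quad\{z_K\mid K\ne\emptyset\}.$$
- For $x,y\notin\{m_0,m_1\}$: the atom $p(x,y)$, if $\rho(x)>\rho(y)$ or $\rho(x)=\rho(y)=0$, where
$$\rho(K)=2\,\mathit{rank}(K),\qquad\rho(z_K)=2\,\mathit{rank}(K)-1,\qquad\rho(c)=0.$$

The fact $s(c,d)$ holds. There is no $q$-loop, so $Q_1$ is false. The only $p$-loops are at $c$ and $\emptyset$. Neither is a $q$-successor of $c$, so $Q_2$ is false. Both have an $s$-successor, so (R5) holds. We check the remaining rules.

*Transitivity.* This is clear for $p$ and $q$. Suppose $\gamma(x,K)$ and $\gamma(K,K')$, with $x\in\mathcal D\cup\{c\}$. If $\gamma v\in\lambda(x)$, then $\gamma\gamma v\in\lambda(x)$, so $\gamma v\in K$ and $v\in K'$. Hence $\gamma(x,K')$ holds. The case $x=m_0$ is trivial. If $b(m_1,K)$ and $b(K,K')$, then $b\in K$, so $bb\in K$ and $b\in K'$, which gives $b(m_1,K')$.

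*(R1) and (R2).* For $x\in\mathcal D\cup\{c\}$ and $w\in\Sigma^+$, the inclusion $w^{-1}\lambda(x)\subseteq K$ implies $w(x,K)$: take the successive quotients of $\lambda(x)$ as intermediate elements. This proves (R2). For (R1), let $w\leadsto\gamma$ be a production and suppose $\gamma(x,K)$. Since $\gamma\ne b$, we have $x\in\mathcal D\cup\{c\}$. Closure under $\leadsto$ gives $w^{-1}\lambda(x)\subseteq\gamma^{-1}\lambda(x)\subseteq K$.

*(R3).* Suppose $a(x,K)$. If $x\in\mathcal D$, take $z=m_0$. If $x=c$, then $b\in a^{-1}L\subseteq K$, and we take $z=m_1$.

*(R4).* Suppose $b(x,K)$. If $K\neq\emptyset$, take $z=z_K$ and $y'=\mathit{next}(K)$. The atom $q(x,z_K)$ holds because $x$ is not in the last class, and the $p$-atoms hold by (1). Now let $K=\emptyset$. Then $x\ne m_1$, and $x\neq c$ because $b^{-1}L$ is nonempty. Hence $q(x,c)$ holds, and we take $z=c$ and $y'=\emptyset$. ∎

*Proof of Theorem 1.* By Propositions 2 and 3, each of the statements $\mathcal F_0,\mathcal R_M^+\models_{\rm fin}Q_1$ and $\mathcal F_0,\mathcal R_M\models_{\rm fin}Q_2$ holds exactly when $M$ does not halt. It remains to decompose (R1)–(R4) into IDs.

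Rules (R1)–(R3) have the form $r(x,y)\to(\gamma w)(x,y)$. If $w$ is empty, this is an ID. Otherwise, take fresh predicates $e,r'$, replace the rule by
$$r(x,y)\to e(x,z,y),\qquad e(x,z,y)\to\gamma(x,z),\qquad e(x,z,y)\to r'(z,y),$$
and decompose $r'(x,y)\to w(x,y)$ in the same way. For (R4), take fresh predicates $e,e'$ and use
$$b(x,y)\to e(x,y,z),\qquad e(x,y,z)\to q(x,z),\qquad e(x,y,z)\to e'(y,z,y'),$$
together with three rules deriving $p(y,z)$, $p(z,y')$ and $s(y,y')$ from $e'(y,z,y')$.

The new rules entail the old ones. Conversely, a model of the old rules expands to a model of the new ones on the same domain: interpret each fresh predicate by the part of the head that it stands for. Finite entailment of $Q_1$ and $Q_2$ is therefore unchanged. ∎

For some classes of dependencies, finite entailment is decided by computing a *finite closure* of the constraints and then reasoning over arbitrary models [Cosmadakis et al., 1990; Amarilli and Benedikt, 2015]. Theorem 1 rules this out here, since first-order entailment is r.e.

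**Corollary 1.** *No algorithm turns every linear+trans KB and atomic CQ $Q$ into a finite first-order theory that entails $Q$ exactly when the KB finitely entails $Q$. Moreover, the size of a smallest finite countermodel has no computable bound.*

The arity in Theorem 1 cannot be lowered. If all predicates have arity at most two, a linear rule either shares at most one variable between body and head, or is an inclusion between binary relations, possibly inverted. Finite CQ entailment then reduces to finite unsatisfiability in the unary negation fragment with transitivity, constants and binary inclusions, which is decidable [Danielski and Kieroński, 2019].

## 4 Simple Rules and Transitivity

We now show that the repeated body variable in Theorem 1(1) and the second query atom in Theorem 1(2) are both needed. Throughout this section, $(\mathcal F,\mathcal R)$ is a simple linear+trans KB.

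### 4.1 Closing the Fact Base

As the rules are simple, all bodies with predicate $r$ can be written $r(\vec x)$, where $\vec x=x_1,\dots,x_n$ are distinct variables. We give different rules different existential variables. Let $H_r$ be the set of heads of the linear rules with body $r(\vec x)$. We define possibly infinite sets of atoms by unfolding the equations
$$C_r=\{r(\vec x)\}\cup\bigcup_{r'(\vec y)\in H_r}C_{r'}[\vec y],\qquad C_{\mathcal F}=\bigcup_{r(\vec t)\in\mathcal F}C_r[\vec t].\tag{2}$$
Here $C[\vec y]$ is a copy of $C$ in which each $x_i$ is replaced by $y_i$ and all other variables are fresh. Thus $C_{\mathcal F}$ is a chase of $\mathcal F$ by the linear rules alone. It maps homomorphically into every model of $(\mathcal F,\mathcal R_L)$.

The *closure* $\mathcal F^*$ is obtained from $\mathcal F$ by adding, for each transitive predicate $p$:

- the fact $p(c,d)$, for all constants $c,d$ such that $C_{\mathcal F}$ has a $p$-walk from $c$ to $d$;
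- the fact $p(c_p,c_p)$, if $C_{\mathcal F}$ has arbitrarily long $p$-walks.

The constants $c_p$ are fresh and do not occur in queries.

**Theorem 2.** *Let $(\mathcal F,\mathcal R)$ be a simple linear+trans KB and $Q$ an atomic CQ. Then $\mathcal F,\mathcal R\models_{\rm fin}Q$ iff $\mathcal F^*,\mathcal R_L\models Q$.*

### 4.2 Correctness

The *$p$-graph* of a set of atoms has its terms as vertices and its $p$-atoms as edges. A *chain* is a directed graph on $\{0,\dots,N\}$ with all edges $(i,j)$ for $i<j$, no edge $(i,j)$ for $i>j$, and an arbitrary set of loops.

**Lemma 1.** *Let $p$ be transitive, and let $h_0$ be a homomorphism from the $p$-graph of $C_{\mathcal F}$ to a chain $B$. Then $(\mathcal F,\mathcal R)$ has a model on the vertices of $B$ in which each constant $c$ denotes $h_0(c)$ and each $p$-atom is an edge of $B$.*

*Proof.* Interpret each predicate $r$ as
$$\{h(\vec x)\mid h\text{ is a homomorphism from the $p$-graph of }C_r\text{ to }B\}.$$
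For a fact $r(\vec t)\in\mathcal F$, composing the natural map $C_r\to C_r[\vec t]$ with $h_0$ shows that the fact holds. Likewise, if $h$ witnesses an $r$-atom and $r'(\vec y)\in H_r$, then composing $C_{r'}\to C_{r'}[\vec y]$ with $h$ witnesses $r'(h(\vec y))$. So the linear rules hold. Each $p$-atom is an edge of $B$, since $p(x_1,x_2)\in C_p$.

We show that every binary predicate $r$ is interpreted by a transitive relation. Let $h$ witness $r(i,j)$ and let $h'$ witness $r(j,k)$. For a threshold $\theta$, define
$$h_\theta(v)=\begin{cases}\max(h(v),h'(v))&\text{if }h(v)\ge\theta,\\ \min(h(v),h'(v))&\text{if }h(v)<\theta.\end{cases}$$
To see that $h_\theta$ is a homomorphism, take an edge $(u,v)$. We have $h(u)\le h(v)$ and $h'(u)\le h'(v)$.

- If $h(u)<\theta\le h(v)$, then $h_\theta(u)<h_\theta(v)$.
- If $\theta\le h(u)$, then $h_\theta(u)\le h_\theta(v)$. Suppose both equal $m$. One of $h,h'$ maps $u$ to $m$, and it must then map $v$ to $m$ as well. So $B$ has a loop at $m$.
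- The case $h(v)<\theta$ is dual.

Now choose $\theta=0$ if $j\le\min(i,k)$, and $\theta=N+1$ if $j\ge\max(i,k)$. Choose $\theta=j$ if $i<j<k$, and $\theta=i$ if $i>j>k$. In each case, $h_\theta(x_1)=i$ and $h_\theta(x_2)=k$. ∎

**Lemma 2.** *The KB $(\mathcal F,\mathcal R)$ has a finite model $I$ such that, for each transitive $p$ and all constants $c,d$ of $\mathcal F$:*

1. *if $I\models p(c,d)$, then $p(c,d)\in\mathcal F^*$;*
2. *if $I$ has a $p$-loop, then $p(c_p,c_p)\in\mathcal F^*$.*

*Proof.* We apply Lemma 1 once for each of these facts that is missing from $\mathcal F^*$.

- For a missing $p(c,d)$ with $c\ne d$, take the chain $\{0,1\}$ with both loops. Map $c$, and all terms reachable from it by a $p$-walk, to $1$. Map the other terms to $0$. The resulting model falsifies $p(c,d)$.
- For a missing $p(c,c)$, take the chain $\{0,1,2\}$ with loops at $0$ and $2$. Map $c$ to $1$, the terms reachable from it to $2$, and the others to $0$. The resulting model falsifies $p(c,c)$.
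- For a missing $p(c_p,c_p)$, let $N$ bound the length of $p$-walks in $C_{\mathcal F}$, and take the chain $\{0,\dots,N\}$ without loops. Map each term to the greatest length of a $p$-walk ending in it, or to $0$ if there is none. The resulting model has no $p$-loop.

Let $I$ be the direct product of these finitely many models. Facts and existential rules are preserved by products, and $I$ maps homomorphically to each factor. ∎

*Proof of Theorem 2.* ($\Leftarrow$) The set $C_{\mathcal F}$ maps into any finite model of $(\mathcal F,\mathcal R)$. By transitivity, this model satisfies the added facts $p(c,d)$. If $C_{\mathcal F}$ has arbitrarily long $p$-walks, the model has a $p$-loop, at which we interpret $c_p$. It is then a model of $(\mathcal F^*,\mathcal R_L)$, so it satisfies $Q$.

($\Rightarrow$) We may assume that the constants of $Q$ occur in $\mathcal F$, by adding facts on a fresh unary predicate. Let $I$ be given by Lemma 2, and let $n$ be the maximal arity. We build a model $J$ whose elements are the constants of $\mathcal F$ and the pairs $(e,i)$, with $e$ in $I$ and $1\le i\le2n$. Let $\pi$ map each constant to its value in $I$, and each pair $(e,i)$ to $e$.

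Start with $J=\mathcal F$, and repair violated rules one at a time. For a transitivity rule, add the missing atom. For a linear rule violated at an atom $\alpha$, choose witnesses in $I$ for its application to $\pi(\alpha)$. Pair the witnesses of the existential variables with distinct indices that do not occur in $\alpha$, and add the resulting head atom. The map $\pi$ remains a homomorphism. Each repair adds a new atom over a finite domain, so the process ends with a finite model $J$ of $(\mathcal F,\mathcal R)$.

For an atom $\alpha$ of $J$, let $\alpha^\exists$ be the atomic CQ obtained by reading its pairs as variables. We show by induction on the construction that $\mathcal F^*,\mathcal R_L\models\alpha^\exists$. This is clear for the facts of $\mathcal F$. It is preserved by linear repairs, because the witnesses are distinct and do not occur in the body atom. Suppose that $p(u,w)$ is added because of $p(u,v)$ and $p(v,w)$.

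- If $u$ and $w$ are constants, then $p(u,w)\in\mathcal F^*$ by Lemma 2(1).
- If $u=w$ is a pair, then $p(c_p,c_p)\in\mathcal F^*$ by Lemma 2(2).
- Otherwise, $u\neq w$ and one of them is a pair. If $w$ is a pair, then $p(u,v)^\exists$ entails $p(u,w)^\exists$. If $u$ is a pair, then $p(v,w)^\exists$ does.

Finally, if $Q$ is finitely entailed, it maps to some atom $\alpha$ of $J$. Then $\alpha^\exists$ entails $Q$, so $\mathcal F^*,\mathcal R_L\models Q$. ∎

## 5 Complexity

**Proposition 4.** *For a simple linear+trans KB, the closure $\mathcal F^*$ can be computed in polynomial time.*

*Proof.* Fix a transitive predicate $p$. Let the index $\iota$ range over the predicates and $\mathcal F$. Put $H_{\mathcal F}=\mathcal F$, let $V_{\mathcal F}$ be the set of constants, and let $V_r$ be the set of variables in $r(\vec x)$ and $H_r$.

We define a context-free grammar over the letter $1$. Its nonterminals are the triples $[\iota,u,v]$ with $u,v\in V_\iota\cup\{*\}$. Its productions are:

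- $[p,x_1,x_2]\to1$;
- $[\iota,u,v]\to[\iota,u,w]\,[\iota,w,v]$, for $w\in V_\iota$;
- $[\iota,*,v]\to[\iota,u,v]$ and $[\iota,u,*]\to[\iota,u,v]$;
- $[\iota,y_i,y_j]\to[r,x_i,x_j]$, for $r(\vec y)\in H_\iota$, where each of $i,j$ is a position of $r$ or $*$, and $x_*=y_*=*$.

We claim that $[\iota,u,v]$ derives $1^m$ iff $C_\iota$ has a $p$-walk of length $m$ from $u$ to $v$, where $*$ means that the endpoint is arbitrary. Each production is sound for this reading.

For the converse, we use induction on the depth to which (2) must be unfolded to contain the walk. Cut the walk at every visit to $V_\iota$. Each piece is either the root atom $p(x_1,x_2)$ or lies in a single copy $C_r[\vec y]$, because different copies only share terms of $V_\iota$. In the latter case, the piece lifts to a walk in $C_r$, since the map $C_r\to C_r[\vec y]$ only identifies variables of $\vec x$. The induction hypothesis applies to the lifted walks, and the productions reassemble them.

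Thus $p(c,d)\in\mathcal F^*$ iff the language of $[\mathcal F,c,d]$ is nonempty, and $p(c_p,c_p)\in\mathcal F^*$ iff the language of $[\mathcal F,*,*]$ is infinite. The grammar has polynomial size, and both properties can be tested in polynomial time. ∎

**Theorem 3.** *Finite entailment of atomic CQs over simple linear+trans KBs is PSpace-complete in combined complexity and NL-complete in data complexity. Both lower bounds hold when all linear rules are IDs.*

*Proof.* Atomic CQ entailment under linear rules is in PSpace [Calì et al., 2012], so Theorem 2 and Proposition 4 give the upper bound. Implication of IDs is PSpace-hard [Casanova et al., 1984], and it reduces to atomic CQ entailment by freezing the body of the implied ID into a fact. As $\mathcal F^*=\mathcal F$ when $\mathcal R_T$ is empty, Theorem 2 transfers this lower bound.

Now fix $\mathcal R$ and $Q$. Under $\mathcal R_L$, the query $Q$ has a fixed rewriting into a union of CQs [Calì et al., 2012]. It therefore suffices to test membership in $\mathcal F^*$ in NL. Let $G_p$ be the graph with an edge $(t_i,t_j)$ whenever $r(\vec t)\in\mathcal F$ and $C_r$ has a $p$-walk from $x_i$ to $x_j$. The condition on $C_r$ does not depend on the data.

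Cutting walks at constants shows that $p(c,d)\in\mathcal F^*$ iff $G_p$ has a walk from $c$ to $d$. Moreover, $p(c_p,c_p)\in\mathcal F^*$ iff $G_p$ has a cycle, or $C_r$ has arbitrarily long $p$-walks for some predicate $r$ of $\mathcal F$. Indeed, if neither holds, a walk visits each constant at most once and its pieces have bounded length. All these tests are in NL.

For hardness, take the transitivity of $p$ as the only rule. The query $p(c,d)$ then expresses directed reachability. ∎

## 6 Conclusion

For linear rules with transitivity, restricting attention to finite models takes atomic query entailment from ExpTime-complete to undecidable. If no linear rule repeats a body variable, the problem is PSpace-complete. One rule with a repeated body variable, or one more query atom, makes it undecidable.

Two questions remain open. The rule sets in our reduction violate the safety condition of Baget et al. [2015], since a ternary predicate feeds transitive predicates from several pairs of positions. We do not know whether finite CQ entailment is decidable for safe rule sets of arbitrary arity. The reduction also uses a number of transitive predicates that grows with the machine, and we do not know whether a fixed number suffices.

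## Appendix

We prove Proposition 1 in three steps, passing from $M$ to a counter program, then to a two-stack machine, and finally to a duplicating system.

### Step 1: A counter program

This step is the budget construction from the undecidability proofs for boundedness [Dufourd et al., 1998; Mayr, 2003], in the form that we need.

Let $k_1,k_2$ be the counters of $M$. The nondeterministic program $P$ has counters $k_0,k_1,k_2,g$, all initially zero. Its instructions are increments, decrements (blocked at zero) and zero tests. A *transfer* from $k$ to $k'$ decrements $k$ and then increments $k'$. The program works in rounds of two phases.

**(a)** For $i=0,1,2$ in turn, transfer from $k_i$ to $g$ any number of times, then test $k_i=0$. Let $f$ be the state reached at the end of this phase.

**(b)** Simulate $M$ from its initial state. Each step of $M$ begins with a transfer from $g$ to $k_0$. An increment of $k_i$ becomes a transfer from $g$ to $k_i$, a decrement becomes a transfer from $k_i$ to $k_0$, and zero tests are kept. If $M$ halts, $P$ stops. In place of any transfer from $g$, the program may test $g=0$, increment $g$, and start a new round.

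In a *lossy* run, counters may also decrease at any time. A run without losses is *exact*.

**Lemma 3.** *If $M$ does not halt, then for each $n$, some exact run of $P$ reaches $f$ with $g=n$ and all other counters zero. If $M$ halts, then the sum of the counters is bounded over all lossy runs of $P$.*

*Proof.* An exact round that starts with sum $n$ has $g=n$ after phase (a). If $M$ does not halt, phase (b) exhausts $g$, and the next round can start with sum $n+1$.

Suppose that $M$ halts after $T$ steps. Before the final increment of a round, the sum never exceeds its value $n$ at the start of that round. If a loss occurs in the round, the next round starts with sum at most $n$. Otherwise, phase (b) starts with $g=n$, follows the run of $M$, and takes at most $2T$ units from $g$. The test $g=0$ can then succeed only if $n\le2T$. By induction, the sum never exceeds $2T+1$. ∎

### Step 2: A two-stack machine

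The machine $S$ has a left and a right stack over $\Gamma=\{\#,k_0,k_1,k_2,g\}$, both initially empty. An instruction changes the state and acts on one stack: it pushes a given letter, pops a given letter, or tests emptiness. A configuration is written $(\sigma,U,V)$, with the top of each stack at the right end of its word. A *fault* deletes or duplicates a stack letter. Faults may occur at any time in a *faulty* run, and never in an *exact* run.

For a counter $k$, we use three macros:

- $\mathit{put}(k)$ pushes $\#$ and then $k$;
- $\mathit{get}(k)$ pops $k$ and then $\#$;
- a *move* of $k$ is $\mathit{get}(k)$ on one stack followed by $\mathit{put}(k)$ on the other.

The machine $S$ has the states of $P$, together with intermediate states for macros. In each state of $P$, it may perform any number of moves. It implements an increment of $k$ by $\mathit{put}(k)$ and a decrement by $\mathit{get}(k)$, both on the left stack. To test $k=0$, it tests that the right stack is empty, performs any number of left-to-right moves of counters other than $k$, and tests that the left stack is empty.

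**Lemma 4.** *If $M$ does not halt, then $S$ reaches $(f,(\#g)^n,\varepsilon)$ by an exact run, for each $n$. If $M$ halts, then the number of blocks on the stacks is bounded over all faulty runs of $S$.*

*Proof.* Exact runs of $P$ are simulated by storing one factor $\#k$ for each unit of counter $k$. Moves can bring any such factor to the top of the left stack, or gather all of them on that stack. The first claim thus follows from Lemma 3.

In a faulty run, let $\nu(k)$ be the total number of blocks of the letter $k$ on the two stacks. Only a push of $k$ can increase $\nu(k)$, and it does so by at most one. A completed $\mathit{get}(k)$ decreases $\nu(k)$ by at least one. Indeed, the top letter is first $k$ and later $\#$, with no push in between, so the top block of $k$ has disappeared. It follows that a completed move increases no value of $\nu$.

After a completed test $k=0$, we have $\nu(k)=0$: the left stack is empty, and the right stack has received no $k$ since it was found empty.

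By induction, whenever $S$ is in a state of $P$, this state with counter values $\nu$ is reachable by a lossy run of $P$. In intermediate states, $\sum_k\nu(k)$ exceeds its last such value by at most one. So this sum is bounded if $M$ halts, by Lemma 3. Finally, a stack with $m$ blocks of counter letters has at most $2m+1$ blocks. ∎

### Step 3: The duplicating system

Let $X=\Gamma\cup\{a\}$ and $Y=\{\bar\gamma\mid\gamma\in\Gamma\}\cup\{b\}$. The alphabet $\Sigma$ is the disjoint union of $X$, $Y$, the states of $S$, and the push instructions of $S$.

There is a *start production* $ab\leadsto\sigma_0$, where $\sigma_0$ is the initial state. Each instruction $\delta$ from state $\sigma$ to state $\tau$ gives the following productions, for all $\alpha\in X$ and $\beta\in Y$.

| Action of $\delta$ | On the left stack | On the right stack |
|---|---|---|
| pop $\gamma$ | $\gamma\sigma\beta\leadsto\tau$ | $\alpha\sigma\bar\gamma\leadsto\tau$ |
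| test emptiness | $a\sigma\beta\leadsto\tau$ | $\alpha\sigma b\leadsto\tau$ |
| push $\gamma$ | $\alpha\sigma\beta\leadsto\delta,\ \ \alpha\delta\leadsto\gamma,\ \ \delta\beta\leadsto\tau$ | $\alpha\sigma\beta\leadsto\delta,\ \ \delta\beta\leadsto\bar\gamma,\ \ \alpha\delta\leadsto\tau$ |

No production has right-hand side $b$. For $V\in\Gamma^*$, let $\widetilde V$ be $V$ reversed, with every letter barred.

*Proof of Proposition 1.* (1) Encode the configuration $(\sigma,U,V)$ by the word $aU\sigma\widetilde Vb$. The initial configuration is obtained by $ab\leadsto^*aabb\leadsto a\sigma_0b$. An exact step of $S$ is simulated by first duplicating the neighbouring letters that must survive. For instance, a left push is simulated by
$$\alpha\sigma\beta\leadsto^*\alpha\,\alpha\sigma\beta\,\beta\leadsto\alpha\delta\beta\leadsto^*\alpha\,\alpha\delta\,\delta\beta\,\beta\leadsto^*\alpha\gamma\tau\beta.$$
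The claim follows from Lemma 4.

(2) Call a configuration *reachable* if a faulty run of $S$ reaches it. Call a word *good* if it has the form $a^iUh\widetilde Vb^j$, with $i,j\ge0$ and $U,V\in\Gamma^*$, and one of the following holds for some state $\tau$.

- **(G1)** $h\in\tau^*$, and $(\tau,U,V)$ is reachable.
- **(G2)** $h\in\delta^+\tau^*$, where $\delta$ pushes $\gamma$ on the left stack and leads to $\tau$, and $(\tau,U\gamma,V)$ is reachable.
- **(G3)** $h\in\tau^*\delta^+$, where $\delta$ pushes $\gamma$ on the right stack and leads to $\tau$, and $(\tau,U,V\gamma)$ is reachable.

The words $ab$ and $b$ are good. We show that every step preserves goodness.

A duplication inside $U$ or $\widetilde V$ is a fault, and any other duplication leaves the conditions unchanged. The start production applies only if $U,h,V$ are all empty, and its result satisfies (G1).

Every other production consumes one letter of $h$ together with one or both neighbours of $h$. Consuming a neighbour either lowers $i$ or $j$, or deletes the top of a stack. Below, $U'$ and $V'$ denote the stacks after these deletions.

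A production with three letters on its left applies only when $h$ is a single state $\sigma$. Then $(\sigma,U,V)$ is reachable by (G1), and the instruction is enabled in this configuration. In particular, the left neighbour of $h$ can be $a$ only if $U$ is empty, and symmetrically for $b$. Execute the instruction, and treat any other deletion as a fault. This gives (G1) for a pop or a test, and (G2) or (G3) for a push.

A two-letter production of a left push $\delta$ applies only in case (G2), so $(\tau,U\gamma,V)$ is reachable.

- The production $\alpha\delta\leadsto\gamma$ changes the left stack into $U'\gamma$ and removes the first $\delta$ of $h$. Both $(\tau,U'\gamma\gamma,V)$ and $(\tau,U'\gamma,V)$ are reachable through faults. So (G2) holds if some $\delta$ remains, and (G1) holds otherwise.
- The production $\delta\beta\leadsto\tau$ requires $h=\delta^m$ and changes it into $\delta^{m-1}\tau$. Both $(\tau,U\gamma,V')$ and $(\tau,U,V')$ are reachable through faults. So (G2) holds if $m>1$, and (G1) holds otherwise.

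Right pushes are symmetric. Hence every word reachable from $ab$ or $b$ is good. A good word has at most $\|U\|+\|V\|+4$ blocks, and in each of the three cases $(\tau,U,V)$ is reachable. If $M$ halts, this number is bounded by Lemma 4. ∎
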